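# A SHORT PROOF OF VOLUME BOUNDS FOR PROBABILISTIC BRANCH AND BOUND WITH INDEPENDENT SAMPLING

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Huang and Zabinsky (2013) state that their probabilistic branch and bound algorithm wrongly prunes at most a volume $\varepsilon$ with probability at least $(1-\alpha)^2$, and likewise for maintaining. We give one short proof of both bounds. It uses the sampling model of their analysis, with independent uniform points in subregions of equal volume at each iteration. The constants are unchanged when $\alpha\le 0.1$ or the branching number is at least 6. For the remaining parameters we obtain only $3\varepsilon$. The pruning bound needs an extra term when there are ties at the target quantile, and an example shows that it is false without one. Noisy objectives are covered under an assumption on the accuracy of ranking.

### 1 INTRODUCTION

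In simulation optimization, a set of good solutions is often more useful than a single optimizer (Ho, Cassandras, Chen, and Dai 2000). Probabilistic branch and bound (PBnB) seeks such a set by partitioning and sampling (Zabinsky, Wang, Prasetio, Ghate, and Yen 2011). Huang and Zabinsky (2013), hereafter HZ, added a confidence interval for the target quantile, which determines whether a subregion is pruned, maintained, or branched. Their main result bounds the volumes that are wrongly pruned and wrongly maintained (HZ Theorems 4 and 6, and Corollaries 10 and 11 with noise). A later version of the algorithm allows for earlier mistakes by widening the interval (Huang 2016; Zabinsky and Huang 2020). Its $(1-\alpha)^4$ guarantee is used by Morey, Pedrielli, Wakayama, and Zabinsky (2026). We study the original interval and sample sizes.

HZ relocate the quantile, bracket it, and bound the error in one subregion. The passage to all subregions is only indicated, and it faces two obstacles. The relocation assumes that no earlier decision contained any error. Also, a union bound over the subregions can cost $\alpha$ at every iteration.

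Our proof compares volumes instead of quantile values, and treats pruning and maintaining together. The key observation is that a shift in the relocated quantile can only let the smaller of the two errors catch up with the larger. Their maximum therefore grows only by volume that the sample misses. One exponential moment controls that volume, as in work on the missing mass (McAllester and Ortiz 2003).

The result falls short of the printed statement in three respects.

1. **Ties.** The pruning bound has an extra term, which vanishes when the level set has exactly the nominal volume. The printed bound is false in general (Section 4).
2. **Parameters.** We reach tolerance $\varepsilon$ when $\alpha\le0.1$ or the branching number is at least 6. This includes the settings used by HZ and by Morey et al. Otherwise we prove $3\varepsilon$.
3. **Sampling.** Like the proofs in HZ, ours treats each iteration's points as independent and uniform. This is exact when points are redrawn. We do not analyze the dependence created when old points are retained, as they are in HZ's Step 1.

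Section 2 recalls the algorithm and Section 3 proves the bounds. Section 4 gives the counterexample, and Section 5 concludes.

### 2 Probabilistic Branch and Bound with Confidence Intervals

Let $f$ be a measurable real function on a continuous, discrete, or mixed domain $S$. Normalize the volume so that $v(S)=1$. Fix $\alpha,\delta,\varepsilon\in(0,1)$ and an integer $B\ge2$. The target quantile, its level set, and the excess volume due to ties are

$$y=\min\{t: v(f\le t)\ge\delta\},\qquad L=\{f\le y\},\qquad \Delta=v(L)-\delta .$$

In particular, $\Delta=0$ if $v(f=y)=0$. Write $C_k$, $P_k$, and $M_k$ for the current, pruned, and maintained regions at the start of iteration $k$, and put $\alpha_k=\alpha B^{-k}$. Subregions are branched into $B$ equal parts by a fixed rule.

**Step 0.** Initialize: Branch $S$. Set $C_1=S$, $P_1=M_1=\emptyset$, $\delta_1=\delta$, and $k=1$.

**Step 1.** Sample: Take $n_k=\lceil \ln\alpha_k/\ln(1-\varepsilon)\rceil$ uniform points in each current subregion. Let $N_k$ be the total number of points.

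**Step 2.** Order: Label the points so that $f(z_{(1)})\le\dots\le f(z_{(N_k)})$. By convention, $f(z_{(0)})=-\infty$ and $f(z_{(N_k+1)})=+\infty$.

**Step 3.** Build the interval: With $Y\sim\mathrm{Bin}(N_k,\delta_k)$, take the largest integer $r$ and the smallest integer $s$ such that

$$\Pr(Y\le r-1)\le\alpha_k/2,\qquad \Pr(Y\ge s)\le\alpha_k/2 .$$

**Step 4.** Update: Prune each subregion whose sampled values all exceed $f(z_{(s)})$. Maintain each subregion whose sampled values are all below $f(z_{(r)})$. Call these subregions *decided*, and let $P'_k$ and $M'_k$ be their respective unions. Move them out of the current region, and define $\delta_{k+1}$ by $\delta_{k+1}v(C_{k+1})=\delta_kv(C_k)-v(M'_k)$.

**Step 5.** Continue: Stop if the remaining subregions are unbranchable. Otherwise branch them, increase $k$, and go to Step 1.

The update in Step 4 telescopes to

$$\delta_k\,v(C_k)=\delta-v(M_k). \tag{1}$$

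Let $\mathcal F_k$ be the history before iteration $k$. We assume the following sampling model.

**(S)** All current subregions at iteration $k$ have volume $B^{-k}$. Given $\mathcal F_k$, the points of Step 1 are independent and uniform in their subregions.

With these volumes, $n_k$ is the sample size in equation (6) of HZ.

### 3 Performance Analysis

We begin without noise. Theorem 1 tracks the errors through the relocation of the quantile, and Theorem 2 treats the interval. Theorem 3 bounds the volume missed by the sample. Theorem 4 combines them into the main result, and Corollary 5 adds noise.

To break ties, give each point $x$ an extra uniform coordinate $\omega\in[0,1]$, which $f$ and the algorithm ignore. The distributional transform

$$U(x,\omega)=v(f<f(x))+\omega\,v(f=f(x))$$

is uniform on $[0,1]$ (Rüschendorf 2009), and $f(x)<f(x')$ implies $U(x,\omega)\le U(x',\omega')$. Thus $L_0=\{U\le\delta\}$ has volume $\delta$, and $\{f<y\}\subseteq L_0\subseteq L$ up to a null set. Define the two errors and their maximum by

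$$a_k=v(P_k\cap L_0),\qquad b_k=v(M_k\setminus L_0),\qquad D_k=\max(a_k,b_k).$$

The set that iteration $k$ actually aims at is

$$T_k=C_k\cap\{U\le t_k\},\qquad\text{with } t_k \text{ chosen so that } v(T_k)=\delta_kv(C_k).$$

Such a $t_k$ exists when $0<\delta_k<1$, which Theorem 2 establishes by induction.

**Theorem 1** *If $0<\delta_k<1$, then*

$$D_{k+1}\le D_k+v(P'_k\cap T_k)+v(M'_k\setminus T_k). \tag{2}$$

*Proof.* By (1),

$$v(L_0\cap C_k)=\delta-a_k-\big(v(M_k)-b_k\big)=v(T_k)+b_k-a_k .$$

The sets $L_0\cap C_k$ and $T_k$ are nested, since both are sublevel sets of $U$ in $C_k$. Hence $v((L_0\cap C_k)\setminus T_k)=(b_k-a_k)_+$ and $v(T_k\setminus L_0)=(a_k-b_k)_+$. It follows that

$$a_{k+1}\le a_k+(b_k-a_k)_++v(P'_k\cap T_k)=D_k+v(P'_k\cap T_k),$$

$$b_{k+1}\le b_k+(a_k-b_k)_++v(M'_k\setminus T_k)=D_k+v(M'_k\setminus T_k).\qquad\square$$

The sample is stratified, so the number of points in $T_k$ need not be binomial. We use two facts about $Y\sim\mathrm{Bin}(N,p)$ with mean $\mu=Np$.

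- If $H$ is a sum of $N$ independent Bernoulli variables with $EH=\mu$, then $\Pr(i\le H\le j)\ge\Pr(i\le Y\le j)$ for all integers $0\le i\le\mu\le j\le N$ (Hoeffding 1956, Theorem 5).
- If $\mu>1$, then $\Pr(Y\ge\mu)>1/4$ (Greenberg and Mohri 2014, Theorem 1).

The second fact is needed only for a boundary case. Mattner and Tasto (2015) study the corresponding issue for Clopper–Pearson intervals.

**Theorem 2** *Assume (S) and $0<\delta_k<1$. Let $H$ be the number of sample points in $T_k$, and let $G_k=\{r\le H\le s-1\}$. Then:*

*(a) $\Pr(G_k\mid\mathcal F_k)\ge1-\alpha_k$.*

*(b) On $G_k$, no sample point in $P'_k$ lies in $T_k$, and every sample point in $M'_k$ lies in $T_k$.*

*(c) For every sample, $v(M'_k)<\delta_kv(C_k)$ and $v(P'_k)<(1-\delta_k)v(C_k)$. Hence $v(C_{k+1})>0$ and $0<\delta_{k+1}<1$.*

*Proof.* (a) Given $\mathcal F_k$, the count $H$ is a sum of $N_k$ independent Bernoulli variables with mean $\mu=N_k\delta_k$. If $r\le\mu\le s-1$, Hoeffding's comparison gives the claim.

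If $\mu>s-1$, then $\Pr(Y\ge\mu)\le\Pr(Y\ge s)<1/4$. So $\mu\le1$ and $s=1$. Then $e^{-\mu}\ge\Pr(Y=0)\ge1-\alpha_k/2$, which gives $r=0$ and $\mu\le\alpha_k$. Thus $G_k$ fails with probability $\Pr(H\ge1)\le\mu\le\alpha_k$. The case $\mu<r$ follows by exchanging successes and failures.

(b) If a sample point in $P'_k$ lies in $T_k$, so do $z_{(1)},\dots,z_{(s)}$, which have smaller values. Then $H\ge s$. If a sample point in $M'_k$ lies outside $T_k$, so do $z_{(r)},\dots,z_{(N_k)}$. Then $H\le r-1$.

(c) In all three cases of (a) we have $r-1<\mu<s$. So $M'_k$ holds fewer than $\mu$ sample points, and $P'_k$ holds fewer than $N_k-\mu$. These counts are proportional to the volumes. $\square$

Now consider one current subregion $\sigma$ at iteration $k$, and let $p=v(\sigma\cap T_k)/v(\sigma)$. Define its *missed fraction* $e_\sigma$ to be $p$ if none of its sample points lies in $T_k$, to be $1-p$ if all of them do, and to be $0$ otherwise. Define $w_\sigma\ge0$ by

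$$e_\sigma=\varphi(w_\sigma),\qquad \varphi(w)=1-(1-\varepsilon)^w .$$

Each of the first two outcomes, if it produces the value $w$, has probability $(1-\varepsilon)^{n_kw}\le\alpha_k^w$. Hence, for every $g\ge0$ with $g(0)=0$,

$$E[g(w_\sigma)\mid\mathcal F_k]\le 2\sup_{w\ge0}\,g(w)\,\alpha_k^{w}. \tag{3}$$

Given $\mathcal F_k$, the $w_\sigma$ of different current subregions are independent. Put

$$R_j=\sum_{k\ge j}\ \sum_{\sigma\text{ decided at }k}v(\sigma)\,\big(w_\sigma-\tfrac12\big)_+,\qquad \tau_j=\sum_{k\ge j}\sqrt{\alpha_k}.$$

**Theorem 3** *Assume (S). For $j\ge1$, $0<h\le B^j$, and real $u$,*

$$\Pr(R_j>u\mid\mathcal F_j)\le\alpha_j^{hu}\exp\!\big\{h\,v(C_j)\,(\tau_j+\sqrt{\alpha_j})\big\}. \tag{4}$$

*The term $\sqrt{\alpha_j}$ may be omitted if $h\le B^j/2$.*

*Proof.* Take a current subregion $\sigma$ at iteration $k\ge j$, and let $t=hv(\sigma)\le1$. Use $\alpha_j\ge\alpha_k$ and apply (3), substituting $q=\alpha_k^{1/2-w}$:

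$$E\Big[\alpha_j^{-t(w_\sigma-1/2)_+}\Bigm|\mathcal F_k\Big]\le1+2\sqrt{\alpha_k}\,\sup_{q\ge1}\frac{q^t-1}{q}.$$

The supremum is at most $t$, since $q^t-1\le t(q-1)$. When $t\le1/2$ it is at most $t/2$, since $q^t-1\le2t(\sqrt q-1)\le tq/2$. The expectation is therefore at most $\exp(t\sqrt{\alpha_k})$ if $t\le1/2$, and at most $\exp(2t\sqrt{\alpha_k})$ otherwise. The second case occurs only when $k=j$ and $h>B^j/2$.

At each iteration the values of $t$ sum to at most $hv(C_j)$. Multiply over all current subregions, and then take conditional expectations successively over the iterations. This bounds $E[\alpha_j^{-hR_j}\mid\mathcal F_j]$ by the exponential in (4). Markov's inequality completes the proof. $\square$

**Theorem 4** *Assume (S) and no noise. Suppose that $\alpha\le0.1$ or $B\ge6$. With probability at least $(1-\alpha)^2$, the following hold together at every iteration $k$:*

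$$v(M_{k+1}\setminus L)\le\varepsilon,\qquad v(P_{k+1}\cap\{f<y\})\le\varepsilon,\qquad v(P_{k+1}\cap L)\le\varepsilon+\Delta. \tag{5}$$

*For all other $\alpha$ and $B$, the same statement holds with $3\varepsilon$ in place of $\varepsilon$ in (5).*

The first inequality is the conclusion of HZ Theorem 6. When $\Delta=0$, the third is the conclusion of HZ Theorem 4.

*Proof.* Since $\{f<y\}\subseteq L_0\subseteq L$ and $v(L\setminus L_0)=\Delta$, it suffices to bound $D_{k+1}$. Suppose that all the events $G_k$ occur. The decided subregions are disjoint, and $\varphi$ is increasing and concave with $\varphi(0)=0$. So (2), Theorem 2(b), and Jensen's inequality give

$$D_{k+1}\le\sum_{\sigma\text{ decided}}v(\sigma)\varphi(w_\sigma)\le\varphi\Big(\sum_{\sigma\text{ decided}}v(\sigma)w_\sigma\Big)\le\varphi\big(\tfrac12+R_1\big). \tag{6}$$

As $\varphi(1)=\varepsilon$, the probability that (5) ever fails is at most

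$$\frac{\alpha}{B-1}+\Pr\big(R_1>\tfrac12\big). \tag{7}$$

We check that (7) is at most $2\alpha-\alpha^2$.

*Case $B\ge3$.* Use (4) with $j=1$ and $h=3$. If $\alpha\le0.1$, then $\tau_1+\sqrt{\alpha_1}<0.62$, so

$$\Pr(R_1>\tfrac12)\le(\alpha/3)^{3/2}e^{1.86}<0.4\alpha .$$

If $B\ge6$, then $\tau_1<0.69$ for every $\alpha$, so

$$\Pr(R_1>\tfrac12)\le(\alpha/6)^{3/2}e^{2.07}<0.6\alpha .$$

Either way, (7) is less than $\alpha$.

*Case $B=2$, $\alpha\le0.1$.* Here $\tau_2<0.54$ and $\sqrt{\alpha_2}<0.16$. By (4) with $j=2$ and $h=4$,

$$\Pr(R_2>\tfrac12)\le(\alpha/4)^2e^{2.8}<0.11\alpha .$$

If $R_2\le\frac12<R_1$, then one half $\sigma$ of $S$ was decided at iteration 1 with $w_\sigma>\frac12$. By Theorem 2(c) the other half was not decided. So $v(C_2)=\frac12$, and $R_1>\frac12$ means $R_2>\frac34-\frac12w_\sigma$. By (4) with $j=h=2$, this has conditional probability at most

$$\min\{1,\ \alpha_2^{3/2-w_\sigma}e^{\tau_2}\}\le\alpha_1^{3/2-w_\sigma}e^{\tau_2}.$$

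Apply (3) to each half, with $g(w)=\alpha_1^{3/2-w}e^{\tau_2}\mathbf 1\{w>\frac12\}$. This gives

$$\Pr(R_2\le\tfrac12<R_1)\le4(\alpha/2)^{3/2}e^{0.54}<0.77\alpha .$$

Thus (7) is less than $1.88\alpha$, which is at most $2\alpha-\alpha^2$.

*Other parameters.* By (3), the conditional probability that some $w_\sigma$ exceeds 3 at iteration $k$ is at most $2B^k\alpha_k^3\le\alpha_k$. So every $G_k$ occurs and every $w_\sigma\le3$ with probability at least

$$\prod_{k\ge1}(1-2\alpha_k)\ge(1-\alpha)\Big(1-\sum_{k\ge2}2\alpha_k\Big)\ge(1-\alpha)^2 .$$

On this event, the first inequality in (6) gives $D_{k+1}\le\varphi(3)\le3\varepsilon$. $\square$

With noise, Steps 2 and 4 use estimates $\hat f$ in place of $f$. We assume the following ranking guarantee.

**(R)** Given the history and the sample points of iteration $k$, with probability at least $1-\alpha_k$ the estimates $\hat f$ order these points exactly as $f$ does.

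This is the input that HZ Theorem 7 takes from Bechhofer, Dunnett, and Sobel (1954), for normal noise with known variance ratios and a minimum separation between the means. We make no claim that the plug-in replication rule implemented by HZ satisfies it.

**Corollary 5** *Under (S) and (R), Theorem 4 holds for noisy objectives with probability at least $(1-\alpha)^3$, with the same tolerances in the same parameter ranges.*

*Proof.* Draw the sample of every subregion of the branching tree in advance, and use these samples for both a noisy run and a noise-free run. Decisions depend only on the ordering, so the two runs agree until a ranking is wrong. Unused samples are independent of the ranking, so (R) still holds given all the samples. Given the samples, the runs therefore agree throughout with probability at least $1-\sum_k\alpha_k\ge1-\alpha$. The event in Theorem 4 depends on the samples alone, so the two bounds multiply. $\square$

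### 4 Numerical Example

We show that $\Delta$ cannot be removed from (5). Take $B=2$, $\alpha=0.05$, and $\varepsilon=0.025$, as in the experiments of HZ. Let $S=[0,1)$ be branched by halving, for at least 41 iterations. Put $\eta=10^{-5}$, $\delta=(1-\eta)/2$, and

$$f(x)=\begin{cases}x,&\eta\le x<\frac12,\\ 1,&\text{otherwise.}\end{cases}$$

Since $v(f<1)=\frac12-\eta<\delta$, we have $y=1$ and $L=S$. No part of the right half can be maintained. Nothing is pruned until the first iteration with $f(z_{(s)})<1$, and then the entire right half is pruned. We follow the run up to that time.

At iteration 1 nothing is maintained, by Theorem 2(c). At iteration 2 we have $n_2=174$ and $N_2=696$. Chebyshev's inequality gives $\Pr(Y\le174)<0.006<\alpha_2/2$, so $r\ge175$. With probability at least $1-696\eta>0.99$, the points in $[0,\frac14)$ all miss $[0,\eta)$. They then have the 174 smallest values, and $[0,\frac14)$ is maintained.

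From then on, $f<1$ on the current part of the left half. By (1), that part has volume

$$\tfrac12-v(M_k)=\delta_kv(C_k)+\eta/2,$$

so it holds at least $N_k(\delta_k+\eta/2)$ sample points. Since $N_k\ge2^{k-1}$, the binomial tail bound of Hoeffding (1963) gives

$$\Pr\big(Y\ge N_k(\delta_k+\eta/2)\big)\le e^{-N_k\eta^2/2}\le\alpha_k/2\qquad\text{at }k=41 .$$

So $f(z_{(s)})<1$ by iteration 41.

Hence $v(P_{42}\cap L)\ge\frac12$ with probability above $0.99$, which contradicts HZ Theorem 4. On the same event some interval excludes $y$, so HZ Theorem 2 also fails without a hypothesis on the earlier decisions. The example works whether old points are retained or redrawn.

### 5 Conclusion

The larger of the pruning and maintaining errors grows only by the volume misclassified relative to the current target set. This reduces both guarantees to an interval estimate and one exponential moment. Under (S), with $\alpha\le0.1$ or $B\ge6$, the constants of HZ hold for both errors together and for all iterations at once, apart from the tie term $\Delta$. We have not proved tolerance $\varepsilon$ when $\alpha>0.1$ and $B\le5$, nor any bound for retained samples.
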